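# LOWER BOUNDS FOR THE MONGE ALGORITHM WITH REAL COEFFICIENTS, WITH APPLICATIONS TO NETWORK FLOWS AND THE TRANSPORTATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Monge algorithm of Faigle and Kern admits arbitrary non-negative real coefficients, subject to a consecutive property. We ask which problems it solves exactly after a linear substitution into a space of higher dimension. For the maximum flow problem on a complete network with $k$ inner nodes, with the capacities as input, the dimension must exceed $\exp(k^{1/30})$ for large $k$. This holds for any number of constraints and any right-hand side.

The same bound follows for a transportation problem with $O(k^2)$ rows and fixed costs, with the supplies and demands as input. For the cut polytope on $n+1$ nodes, and for every polyhedral relaxation at least as tight as the roof dual, the dimension is $2^{\Omega(n)}$. The proofs apply to a wider class of algorithms that take irrevocable decisions by linear tests.

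*Mathematics Subject Classification.* 90C27, 90C35, 68Q17.

*Key words and phrases.* Cut polytope, extended polymatroid, greedy algorithm, lower bound, maximum flow, Monge algorithm, transportation problem.

## 1. Introduction

Two of the oldest greedy algorithms solve special cases of network flow problems. Monge's rule solves the transportation problem when the costs are submodular (*cf.* Hoffman [1985]). The uppermost path rule of Ford and Fulkerson [1956] finds a maximum flow in a planar network whose terminals share a face. Since Edmonds [1970], a series of models has explained such successes by submodularity, among them those of Queyranne *et al.* [1998], Kashiwabara and Okamoto [2003], Fujishige [2004] and Faigle and Peis [2010].

Faigle and Kern [1998] formulate the Monge algorithm for arbitrary non-negative real coefficients with a consecutive property. This generality includes the adaptive greedy algorithm for the extended polymatroids of Bertsimas and Niño-Mora [1996], which computes Gittins indices. Faigle and Kern also show that a linear change of variables turns the model of Queyranne *et al.* into ordinary matroid theory. Greedy structure can therefore be hidden by the choice of coordinates, and one may ask whether it is merely hidden in the general flow problem. Does some linear substitution, into a space of moderate dimension, make the Monge algorithm optimal?

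We prove that there is no such substitution. If the Monge algorithm computes the maximum flow value for all capacities on a complete network with $k$ inner nodes, then it needs more than $\exp(k^{1/30})$ variables for large $k$ (Theorem 5.1). The coefficients and the right-hand side need not be computable, and the number of constraints is not restricted. The same bound holds for Monge's own problem, transportation with variable supplies and demands, already for a fixed cost matrix with entries $0,1,2$ (Corollary 5.1). A second argument gives the bound $2^{\Omega(n)}$ for all polytopes between the cut polytope and its roof dual relaxation (Theorem 6.1).

The closest earlier result is due to Matuschke and Peis [2010]. They show that the source-sink paths of a planar graph form a consecutive submodular lattice under some order only if the terminals can be placed on a common face. Their result concerns the path formulation, whereas ours allows every linear substitution. Our question is modeled on the extension complexity of Yannakakis [1991], but bounds on that quantity, such as those of Fiorini *et al.* [2015], do not answer it. Flows have small linear programs, and some matroids have none (Rothvoß [2013]).

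Lower bounds are also known for priority algorithms, whose access to the input is restricted (Borodin *et al.* [2003]), and for pure dynamic programming (Jerrum and Snir [1982], Korhonen [2021], Hertrich and Stargalla [2026]). The latter model cannot efficiently simulate the matroid greedy algorithm (Jukna and Seiwert [2019]). Our bounds hold even when dynamic programming and the Monge algorithm are combined (Corollary 3.1).

Three limits should be noted. We treat exact optimization only. Our model does not cover the algorithm of Frank [1999], in which an element may be set aside and taken up again. Finally, we obtain no bound for the assignment problem with the *costs* as input.

Section 2 defines greedy formulations. Section 3 shows that each of them can be unfolded into a shallow tree of irrevocable decisions. After two probabilistic lemmas in Section 4, we prove in Section 5 that such a decision can be forced to discard almost none of the cuts of a network. Section 6 treats cut polytopes.

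## 2. Monge Systems and Greedy Formulations

Let $E$ be a set of $N$ elements. A *Monge system* on $E$ assigns a vector $a_J\in\mathbb R^E_+$ to every proper subset $J\subset E$. We call $e$ *active* at $J$ if $a_J(e)>0$, and we require:

(S$_1$) Some element is active at $J$, and no element of $J$ is active at $J$.

(S$_2$) If $e$ is active at $J$ and $J\subseteq K\subseteq E\setminus\{e\}$, then $e$ is active at $K$.

Given $c\in\mathbb R^E_+$, we consider the following procedure.

**Monge Algorithm:**

> $J\leftarrow\emptyset$; $r\leftarrow c$;
>
> WHILE $J\ne E$ DO:
>
> Choose an element $e$, active at $J$, with $r_e/a_J(e)$ minimal;
>
> $\rho_J\leftarrow r_e/a_J(e)$; $\;r\leftarrow r-\rho_Ja_J$; $\;J\leftarrow J\cup\{e\}$.

A *run* eliminates the elements in some order $e_1,\dots,e_N$. The *residual* $r$ stays non-negative, and we obtain
$$c=\sum_{l=0}^{N-1}\rho_{J_l}a_{J_l},\qquad J_l=\{e_1,\dots,e_l\}.$$
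Once an initial part of the order is fixed, its step lengths $\rho_{J_l}$ and the resulting residual are linear functions of $c$. Moreover, every non-negative combination of $a_{J_0},\dots,a_{J_{N-1}}$ has a run with the same order, whose step lengths are the given coefficients. This is because $e_{l+1}$ occurs in $a_{J_l}$ and in no later vector.

A non-empty polyhedron $Q\subseteq\mathbb R^E$ is *greedy* if the following holds for some Monge system:

(G) If $x$ maximizes a linear function $c$ over $Q$, then $c\ge0$, and $x$ maximizes $a_J$ over $Q$ whenever $\rho_J>0$ in a run on $c$.

This is complementary slackness for the Monge solution. With $F(c)=\sup_{x\in Q}c\cdot x$, it gives
$$F(c)=\sum_{\rho_J>0}\rho_JF(a_J)\quad\text{whenever }F(c)<\infty. \tag{1}$$

**Example 2.1.** If $a_J$ is the incidence vector of $E\setminus J$, then every submodular polyhedron is greedy (Edmonds [1970]). Arbitrary positive entries on $E\setminus J$ lead to extended polymatroids. In a convex geometry, one takes the incidence vector of the extreme points of the closure of $E\setminus J$. ◇

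We now check that the model of Faigle and Kern [1998, Section 6] is included. It consists of a finite poset $\mathcal L$ and vectors $m(L)\in\mathbb R^E_+$, $L\in\mathcal L$, with three properties:

(M$_1$) If $L<L'$, then $m_e(L')>0=m_e(L)$ for some $e$.

(M$_2$) Each set $\mathcal L_J=\{L\mid m_e(L)=0\text{ for all }e\in J\}$ is empty or has a greatest element $\mathbf 1_J$.

(M$_3$) If $A<B<C$ and $m_e(A),m_e(C)>0$, then $m_e(B)>0$.

Their algorithm is the one above with $m(\mathbf 1_J)$ in place of $a_J$. It stops when $J$ is *terminal*, *i.e.*, when $\mathcal L_J=\emptyset$ or $m(\mathbf 1_J)=0$. To include packing problems, we allow sign constraints on a set $E_0\subseteq E$.

**Proposition 2.1.** *Assume (M$_1$)–(M$_3$), and let*
$$Q=\{x\mid m(L)\cdot x\le f(L)\text{ for }L\in\mathcal L,\ \ x_e\le0\text{ for }e\in E_0\}$$
*be non-empty. Suppose that for every $c$ bounded above on $Q$, every run of the algorithm of Faigle and Kern yields an optimal dual solution. Then $Q$ is greedy.*

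*Proof.* For non-terminal $J$, call $e\notin J$ *retired* if $m_e(\mathbf 1_J)=0$ but $m_e(L)>0$ for some $L>\mathbf 1_J$. Let $a_J$ be the sum of $m(\mathbf 1_J)$ and the incidence vector of the retired elements. For terminal $J$, call all elements of $E\setminus J$ retired and let $a_J$ be their incidence vector. Supersets of terminal sets are terminal by (M$_1$), and $\mathbf 1_J$ decreases as $J$ grows. Hence (S$_1$) and (S$_2$) hold.

By (M$_3$), a retired element has coefficient $0$ in all members of $\mathcal L_J$. It stays retired until it is eliminated, and its elimination does not change $\mathcal L_J$. So a run for the system $(a_J)$ is a run of the original algorithm in which some steps are subdivided. In addition, it removes from each retired element the residual that the original algorithm leaves over.

Let $x$ be optimal for $c$. Dual feasibility gives $c\geq 0$ and shows that residuals are left over only on $E_0$. By complementary slackness, $x$ is tight for every row that is used, and $x_e=0$ wherever a residual is left over. Thus $x$ maximizes every summand of $a_J$ whenever $\rho_J>0$. ◇

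The uppermost path rule is of this type, with $f=-1$ and $E_0=E$ (Matuschke and Peis [2010]).

We describe an optimization problem by its optimal value. Let $\Gamma\subseteq\mathbb R^d$ be a closed convex cone of inputs with non-empty interior, and let $\varphi:\Gamma\to\mathbb R$ be *sublinear*, *i.e.*, convex and positively homogeneous. (A cone without interior is considered within its linear span.) A *greedy formulation* of $\varphi$ of *size* $N$ consists of a face $G$ of a greedy polyhedron $Q\subseteq\mathbb R^N$, a linear map $\Lambda:\mathbb R^d\to\mathbb R^N$ and a vector $v_0$ such that
$$\varphi(\gamma)=v_0\cdot\gamma+\max_{x\in G}\,(\Lambda\gamma)\cdot x\quad\text{for all }\gamma\in\Gamma .$$
The case $G=Q$ is allowed.

We say that $c$ *exposes* $G$ if $G$ is the set of maximizers of $c$ over $Q$. We will use a standard fact from linear programming. If $c$ exposes $G$ and $\delta$ is bounded above on $G$, then
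$$\operatorname{argmax}_Q(c+\varepsilon\delta)=\operatorname{argmax}_G\delta\quad\text{for all small }\varepsilon>0. \tag{2}$$
In particular, an affine substitution with $\varphi(\gamma)=F(c+\Lambda\gamma)-F(c)$ also yields a greedy formulation.

A simplex is a face of a submodular polyhedron. So every maximum of $M$ linear functions has a greedy formulation of size $M$, and only the size is in question.

## 3. Greedy Schemes

A *greedy scheme of order $N$* for $\varphi$ is a rooted tree of depth at most $N$ whose nodes carry sublinear functions on $\Gamma$. The root carries $\varphi$ and the leaves carry linear functions. An inner node $\psi$ has at most $N$ children $\psi_i$. Each child comes with a cone $R_i$ defined by at most $N$ linear inequalities, and

(i) the cones $R_i$ cover $\Gamma$;

(ii) $\psi_i\le\psi$ on $\Gamma$, and $\psi_i=\psi$ on $R_i\cap\Gamma$.

One may think of $\psi$ as the optimum over the solutions still under consideration. If the input passes the test $R_i$, some solutions are discarded for good, without loss. The essential requirement is that this decision be correct for *every* input in $R_i\cap\Gamma$, including inputs that would have failed earlier tests. The definition of a greedy polyhedron does not ask for this, but it follows from (S$_2$).

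**Theorem 3.1.** *If $\varphi$ has a greedy formulation of size $N$, then it has a greedy scheme of order $N$.*

*Proof.* We may assume $v_0=0$. For a non-empty face $G$ contained in the given one, put $\psi_G(\gamma)=\max_{x\in G}(\Lambda\gamma)\cdot x$. This function is finite and continuous on $\Gamma$. We show that if $\psi_G$ is not linear, then it has children $\psi_{G_i}$ for proper faces $G_i$ of $G$. Since $\dim G\le N$, this proves the Theorem.

Choose a vector $c$ exposing $G$ that has a run with as many positive step lengths as possible. Call a sequence of elements *common* if, for each $\gamma\in\Gamma$ and all sufficiently small $\varepsilon>0$, it begins a run on $c+\varepsilon\Lambda\gamma$. Take a longest common sequence, and let $J$ be its set of elements.

If $J=E$, then (1) and (2) show that
$$\psi_G(\gamma)=\big(F(c+\varepsilon\Lambda\gamma)-F(c)\big)/\varepsilon$$
is linear. Hence $J\ne E$.

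The residual at $J$ has the form $r+\varepsilon A\gamma$ with $A$ linear. Let $I$ be the set of active elements that minimize $r_i/a_J(i)$. For $i\in I$, define
$$\ell_i(\gamma)=(A\gamma)_i/a_J(i),\qquad R_i=\{\gamma\mid \ell_i(\gamma)\le\ell_j(\gamma)\text{ for all }j\in I\}.$$
We keep only those $i$ for which $R_i\cap\Gamma$ has interior points. These closed cones still cover $\Gamma$.

Fix such an $i$. For $\gamma\in R_i\cap\Gamma$ and small $\varepsilon$, the run may continue with $i$. This leaves a residual $r'+\varepsilon A'\gamma$. The extended sequence is not common, so there is a $j\in I$ with $\ell_j\neq\ell_i$. Thus $r'_j=0$, while the row $A'_j$ is non-zero.

We go on eliminating active elements $e$ with $r'_e=0$ and $A'_e=0$ for as long as possible. These steps have length $0$. They end at a set $K$ that does not depend on $\gamma$. We have $j\notin K$, and $j$ is active at $K$ by (S$_2$).

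Suppose $\gamma\in R_i\cap\Gamma$ lies on none of the hyperplanes defined by the non-zero rows of $A'$. For small $\varepsilon$, all elements active at $K$ then have a non-zero, hence positive, residual. So $\rho_K>0$. By (G) and (2), the maximizers of $\Lambda\gamma$ over $G$ lie in the face
$$G_i=G\cap\operatorname{argmax}_Q a_K .$$
Hence $G_i\ne\emptyset$, and by continuity $\psi_{G_i}=\psi_G$ on all of $R_i\cap\Gamma$.

It remains to show $G_i\ne G$. Taking $\gamma=0$, we obtain a run on $c$ through $K$. It has $\rho_K=0$, because $j$ is active and $r'_j=0$.

We observe that all runs on $c$ have the same positive steps. Indeed, start at any stage and suppose that steps of length $0$ lead to a set $K'$ at which no active element has residual $0$. By (S$_2$), no other sequence of steps of length $0$ from that stage can eliminate an element outside $K'$. So the next positive step is uniquely determined.

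Now $c+a_K$ has a run with one more positive step than $c$. If $G_i=G$, then $c+a_K$ exposes $G$, contrary to the choice of $c$. ◇

Greedy schemes also accommodate dynamic programming.

**Corollary 3.1.** *Let $\varphi$ be computed by an acyclic circuit whose inputs are linear functions of $\gamma$. Suppose each gate is a non-decreasing function, defined for all real arguments, which is linear or has a greedy formulation. If the sizes of these formulations add up to $N$, then $\varphi$ has a greedy scheme of order $N$.*

*Proof.* Take a non-linear gate whose arguments are linear in $\gamma$. As a function of $\gamma$, it has a greedy formulation and hence a scheme. Replace it successively by the functions in that scheme. By monotonicity, the output remains sublinear and satisfies (ii) at each step. When the gate has become linear, proceed to the next one. ◇

The maximum of two numbers has a formulation of size $2$. So Corollary 3.1 covers $(\max,+)$-circuits with positive scalar factors.

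A *piece* of $\varphi$ is a linear function $v$ that agrees with $\varphi$ on a non-empty open subset of $\Gamma$. By convexity, $v\le\varphi$. A cone $R$ *retains* $v$ if it contains an interior point of $\Gamma$ near which $\varphi=v$.

**Lemma 3.1.** *Let $\varphi$ have a greedy scheme of order $N$, and let $\mathcal V$ be a finite set of at least two pieces. Suppose that at every inner node some cone $R_i$ retains all but a fraction $\theta$ of $\mathcal V$. Then $N\theta\ge1/2$.*

*Proof.* Say that $v$ is *alive* at $\psi$ if $v\le\psi$ on $\Gamma$. Suppose that $v$ is alive at $\psi$ and is retained by $R_i$ at the point $\gamma$. The convex function $\psi_i-v$ vanishes at $\gamma$ and is non-positive nearby. It therefore vanishes near $\gamma$ and is non-negative on $\Gamma$. So $v$ is alive at $\psi_i$.

Following the cones in the hypothesis, we reach a leaf at which a fraction of at least $1-N\theta$ is alive. A linear function between a piece $v$ and $\varphi$ equals $v$. Hence at most one piece is alive at that leaf. ◇

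## 4. Two Probabilistic Lemmas

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector. For a random variable $\zeta$, we put $\|\zeta\|_{L^q}=(\mathbb E|\zeta|^q)^{1/q}$. Let $m=\binom k2$. For $s\in\{\pm1\}^k$, let
$$\chi(s)=(s_is_j)_{i<j}\in\mathbb R^m .$$

We use two known inequalities. The first is the convex distance inequality of Talagrand [1995, Theorem 4.1.1]. If the coordinates of $X$ are independent and each lies in an interval of length $2$, then every closed convex set $K$ satisfies
$$\mathbb E\exp\big(\operatorname{dist}(X,K)^2/16\big)\le1/\Pr[X\in K]. \tag{3}$$
The second is the tail bound for polynomials of degree two (O'Donnell [2014, Theorem 9.23]). For uniformly random $s$, any $y\in\mathbb R^m$ and $t\ge6$,
$$\Pr\big[\,|y\cdot\chi(s)|>t\|y\|\,\big]\le e^{-t/3}. \tag{4}$$

Our first lemma is a version of the familiar principle that a convex set of large measure is thin in only a few directions.

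**Lemma 4.1.** *Let the compact convex set $K\subseteq\mathbb R^n$ contain a fraction $\alpha>0$ of $\{\pm1\}^n$, and put $M=16\ln(1/\alpha)$. Then there is a cube $\Xi$ centered at $0$, of dimension at most $100M$ and side $4+4\sqrt M$, such that $K+\Xi$ contains the ball of radius $1/3$ about $0$.*

*Proof.* Let $X$ be uniform on $\{\pm1\}^n$, and let $X+\Delta$ be the nearest point of $K$. By (3) and Jensen's inequality, $\mathbb E\|\Delta\|^2\le M$. Let $U$ be spanned by the eigenvectors of $\mathbb E[\Delta\Delta^T]$ with eigenvalue above $1/100$. Then $\dim U\le100M$. We take $\Xi$ to be a cube spanning $U$.

Write any vector $a$ as $a_1+a_2$ with $a_1\in U$ and $a_2\perp U$. The variable $D=1+\operatorname{sgn}(a_2\cdot X)$ lies in $[0,2]$ and has mean $1$. So $y=\mathbb E[D(X+\Delta)]$ belongs to $K$. Khintchine's inequality $\mathbb E|a_2\cdot X|\ge\|a_2\|/\sqrt3$ gives
$$a\cdot y\ \ge\ \tfrac1{\sqrt3}\|a_2\|-\|a_1\|-2\sqrt M\|a_1\|-\tfrac15\|a_2\| .$$
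The maximum of $a$ over $\Xi$ is at least $(2+2\sqrt M)\|a_1\|$. Hence its maximum over $K+\Xi$ is at least $\|a_1\|+\|a_2\|/3\ge\|a\|/3$. ◇

Now let $z\in\{0,1\}^m$ be a random graph with independent edges of probability $p$. For $s\in\{\pm1\}^k$, define
$$D_s=1+0.99\,\chi(s)\cdot(z-p\mathbf 1).$$
Up to a scaling of the linear term, $D_s$ is the degree-one part of the likelihood ratio of a random graph with a planted sparse cut. Truncations of this kind are known from the pseudo-calibration method of Barak *et al.* [2019]. Although $D_s$ is often negative, a fixed non-negative variable can hardly detect this for most $s$.

**Lemma 4.2.** *Let $t\ge6$ and $pt^2\le1$. Let $\zeta\ge0$ be a random variable on the same probability space as $z$, with $\|\zeta-\mathbb E\zeta\|_{L^4}\le B$. Then all but a fraction $e^{-t/3}$ of the vectors $s$ satisfy*
$$\mathbb E[\zeta D_s]\ \ge\ -CB\,(pt^2)^{3/2},$$
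*where $C$ is an absolute constant.*

*Proof.* Put $\nu=pt^2$ and $\mathcal C=\{c\in\mathbb R^m\mid\|c\|_\infty\le0.99,\ \|c\|\le t\}$. For $c\in\mathcal C$, let $Z_c=c\cdot(z-p\mathbf 1)$. Its summands are independent, centered and bounded by $0.99$, and its variance is at most $\nu$. We first prove
$$\mathbb E[\zeta(1+Z_c)]\ge-CB\nu^{3/2}\quad\text{for all }c\in\mathcal C. \tag{5}$$

If $\mathbb E\zeta\ge B$, the left side is at least $\mathbb E\zeta-B\sqrt\nu\ge0$. So we may assume $\|\zeta\|_{L^4}\le2B$.

We use the stopping argument of Hoffmann-Jørgensen [1974]. If $Z_c<-0.99-2x$ with $x>0$, then some partial sum is the first to fall below $-x$, and the remaining summands add up to less than $-x$. By independence and the inequalities of Kolmogorov and Chebyshev, this has probability at most $(\nu/x^2)^2$. The negative part $W$ of $1+Z_c$ therefore satisfies
$$\Pr[W>x]\le16\nu^2/(0.01+x)^4 .$$
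Integration gives $\mathbb E\,W^{4/3}=O(\nu^2)$. Now (5) follows from Hölder's inequality $\mathbb E[\zeta W]\le\|\zeta\|_{L^4}\|W\|_{L^{4/3}}$.

Put $y=\mathbb E[\zeta(z-p\mathbf 1)]$. The set $\mathcal C$ is the intersection of a cube and a ball. By convex duality there is a decomposition $y=y'+y''$ with
$$\max_{c\in\mathcal C}\,(-c\cdot y)=0.99\|y'\|_1+t\|y''\|$$
(*cf.* Montgomery-Smith [1990] for this device). By (4), all but a fraction $e^{-t/3}$ of the vectors $s$ satisfy $|y''\cdot\chi(s)|\le t\|y''\|$. For these,
$$\mathbb E[\zeta D_s]\ \ge\ \mathbb E\zeta-0.99\|y'\|_1-t\|y''\|\ =\ \min_{c\in\mathcal C}\mathbb E[\zeta(1+Z_c)],$$
and (5) applies. ◇

## 5. Maximum Flows

Consider the undirected network with source $\sigma$, sink $\tau$, inner nodes $1,\dots,k$, and all edges except $\sigma\tau$. Let $\Gamma$ be the cone of non-negative capacity vectors $u$, and let $\mu_k(u)$ be the maximum flow value. We identify $s\in\{\pm1\}^k$ with the cut whose source side is $\{\sigma\}\cup\{i\mid s_i=1\}$. By the max-flow min-cut theorem, $-\mu_k$ is sublinear and has one piece for each cut. A cone retains this piece if it contains a strictly positive $u$ for which $s$ is the unique minimum cut.

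**Proposition 5.1.** *Let $k$ be sufficiently large, $L=k^{1/30}$ and $N\le e^L$. Suppose $\Gamma$ is covered by at most $N$ cones, each defined by at most $N$ linear inequalities. Then one of them retains all but a fraction $e^{-2L}$ of the cuts.*

*Proof.* We choose a cone that contains many sparse random networks. For most $s$, we then find two points in it, one whose terminal edges favor $s$ and one whose inner edges favor $s$. A convex combination of the two will have $s$ as its unique minimum cut.

All asymptotic notation refers to $k\to\infty$ and is uniform in the cones and in $s$. We set
$$p=L^{-14},\qquad\kappa=L^{-1/5},\qquad\eta=\kappa p,\qquad H=0.65\,pk,\qquad t=C_0L^2,$$
where $C_0$ is a sufficiently large absolute constant. A statement holds for *almost all* $s$ if it fails for a fraction $O(e^{-4L})$.

*Step 1: The choice of the cone.* With $(w,h)\in\mathbb R^m\times\mathbb R^k$ we associate the capacities
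$$u_{ij}=w_{ij},\qquad u_{\sigma i}=H(1+h_i/2),\qquad u_{i\tau}=H(1-h_i/2).$$
They are strictly positive on the polytope
$$\Omega=\Big\{(w,h)\ \Big|\ w_{ij}\ge\eta,\ \ \sum_{j\ne i}w_{ij}\le3pk,\ \ |h_i|\le1\Big\}.$$
Let $z$ be the random graph of Section 4. Let $\omega\in\{\pm1\}^m$ and $h\in\{\pm1\}^k$ be uniform, with $z,\omega,h$ independent. Put
$$Y=\big(z+\eta(2\cdot\mathbf 1+\omega),\ h\big).$$
By Chernoff's bound, $\Pr[Y\in\Omega]\ge1/2$. Hence one of the cones, say $R$, has the property that
$$K=\{(w,h)\in\Omega\mid u(w,h)\in R\}$$
satisfies $\Pr[Y\in K]\ge1/(2N)$. The polytope $K$ is defined by at most $N+m+3k\le2e^L$ inequalities.

Let $Y^*=Y+\Delta$ be the point of $K$ nearest to $Y$. By (3),
$$\mathbb E\exp(\|\Delta\|^2/16)\le2e^L,\qquad\text{and hence}\qquad\mathbb E\|\Delta\|^4=O(L^2). \tag{6}$$

We write $(w,h)\approx(w',h')$ if
$$\max_i\sum_{j\ne i}|w_{ij}-w'_{ij}|=o(pk)\quad\text{and}\quad\|h-h'\|_1=o(k).$$
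Since $k=L^{30}$, we have $\sqrt{kL}=o(pk)$. So by the Cauchy–Schwarz inequality, Euclidean errors of $O(\sqrt L)$ in $w$ and $O(L)$ in $h$ are negligible in this sense.

*Step 2: The terminal edges.* The point $A_s=\mathbb E[Y^*\mid h=s]$ lies in $K$. By (6) and the inequalities of Jensen and Markov, $\|\mathbb E[\Delta\mid h=s]\|^2\le80L$ for almost all $s$. Since $\eta=o(p)$, these $s$ satisfy
$$A_s\approx(p\mathbf 1,\ s). \tag{7}$$

*Step 3: Thickening $K$.* Fix a graph $z_0$ with $\Pr[Y\in K\mid z=z_0]\ge1/(2N)$. Its degrees are at most $3pk$, because $K\subseteq\Omega$. Apply Lemma 4.1 to $K$, written in the coordinates $(\omega,h)$ with $z=z_0$, and transform back. We obtain a parallelotope $\Xi$, centered at $0$ and of dimension $q=O(L)$, with two properties:

(a) $K+\Xi$ contains the ball of radius $\eta/3$ about $y_0=(z_0+2\eta\mathbf 1,\,0)$.

(b) Each point of $\Xi$ has $w$-part of norm $O(\eta L)$ and $h$-part of norm $O(L)$.

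The polytope $K+\Xi$ arises by eliminating $q$ variables from at most $2e^L+2q$ inequalities. Each extreme ray of the associated projection cone combines at most $q+1$ of these inequalities and is determined by its support. So $K+\Xi$ is defined by at most $\exp(O(L^2))$ inequalities $a\cdot y\le b$, which we normalize by $\|a\|=1$. Neither these inequalities nor the constant in the exponent depends on $s$ or on $C_0$.

*Step 4: The inner edges.* Consider the point $B'_s=\mathbb E[D_sY^*]$. With the matrix $T=\mathbb E[\Delta(z-p\mathbf 1)^T]$, we have
$$B'_s=\big((p+2\eta)\mathbf 1+0.99\,p(1-p)\chi(s),\ 0\big)+\mathbb E\Delta+0.99\,T\chi(s).$$
Bessel's inequality bounds the squared Frobenius norm of $T$ by $p\,\mathbb E\|\Delta\|^2=O(pL)$. Applying (4) to each of the $m+k$ rows of $T$, we find $\|T\chi(s)\|=O(t\sqrt{pL})=o(1)$ for almost all $s$. Hence
$$B'_s\approx\big(p\mathbf 1+0.99\,p\chi(s),\ 0\big).$$

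Since $D_s$ takes negative values, $B'_s$ need not lie in $K$. Let $a\cdot y\le b$ be one of the inequalities from Step 3. The variable $\zeta=b-a\cdot Y^*$ is non-negative. The coordinates of $Y$ are bounded and independent, so $\|a\cdot(Y-\mathbb EY)\|_{L^4}=O(1)$. Together with (6), this gives $\|\zeta-\mathbb E\zeta\|_{L^4}=O(\sqrt L)$. Because $\mathbb ED_s=1$, Lemma 4.2 yields
$$b-a\cdot B'_s=\mathbb E[\zeta D_s]\ \ge\ -O\big(\sqrt L\,(pt^2)^{3/2}\big)=-O(pL^{-1/2})$$
for all but a fraction $e^{-t/3}$ of the vectors $s$. If $C_0$ is large enough, almost all $s$ satisfy this for all the inequalities at once.

By (a), the point $y_0$ has slack at least $\eta/3$ in each inequality. Moreover, $\kappa\eta/3=pL^{-2/5}/3$ exceeds the error above for large $k$. Therefore
$$(1-\kappa)B'_s+\kappa y_0\in K+\Xi .$$
Subtracting a suitable point of $\Xi$, we obtain a point $B_s\in K$. By (b), the degree bound for $z_0$ and $\kappa=o(1)$,
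$$B_s\approx\big(p\mathbf 1+0.99\,p\chi(s),\ 0\big). \tag{8}$$

*Step 5: The minimum cut.* Almost all $s$ satisfy (7), (8) and $|\sum_is_i|\le k^{2/3}$. Fix such an $s$, and let
$$(w,h)=\tfrac15A_s+\tfrac45B_s\in K.$$
Then
$$(w,h)\approx\big(p\mathbf 1+0.792\,p\chi(s),\ s/5\big).$$
Move a non-empty set $S$ of inner nodes across the cut $s$. The capacity changes by
$$\delta(S)=\sum_{i\in S}\sum_{j\notin S}s_is_jw_{ij}+H\sum_{i\in S}s_ih_i .$$
For each $i\in S$, the inner sum equals $p\sum_{j\notin S}(s_is_j+0.792)$ up to an error $o(pk)$.

*Case 1: $|S|\le k/100$.* Then $\sum_{j\notin S}(s_is_j+0.792)\ge0.792k-2|S|-o(k)$. Since $|h_i|\le1$ on $K$,
$$\delta(S)\ge pk|S|\,\big(0.792-0.02-0.65-o(1)\big)>0 .$$

*Case 2: $|S|>k/100$.* The only negative terms come from the $k/2+o(k)$ nodes $j$ with $s_j\ne s_i$, and each equals $-0.208$. Furthermore, $\sum_{i\in S}s_ih_i\ge|S|/5-o(k)$. Hence
$$\delta(S)\ge pk|S|\,\big(-0.104+0.13-o(1)\big)>0 .$$

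Thus $s$ is the unique minimum cut for the strictly positive vector $u(w,h)\in R$. The excluded vectors $s$ form a fraction $O(e^{-4L})$, which is at most $e^{-2L}$ for large $k$. ◇

**Theorem 5.1.** *For all sufficiently large $k$, every greedy scheme for $-\mu_k$ has order greater than $\exp(k^{1/30})$. In particular, every greedy formulation of $-\mu_k$ has size greater than $\exp(k^{1/30})$.*

*Proof.* If a scheme had order $N\le e^L$, Proposition 5.1 and Lemma 3.1 would give $1/2\le Ne^{-2L}\le e^{-L}$. This is false for large $k$. The second statement follows from Theorem 3.1. ◇

### 5.1 Transportation Problems and Order Ideals

Greedy formulations are preserved, with their size, by linear substitutions of the input and by the addition of linear functions. This transfers Theorem 5.1 to other problems.

**Corollary 5.1.** *For all sufficiently large $k$, the following functions have no greedy formulation of size at most $\exp(k^{1/30})$:*

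(a) *the optimal transportation cost as a function of the supplies and demands, for a certain cost matrix with $\binom k2+2k$ rows, $k+1$ columns and entries in $\{0,1,2\}$;*

(b) *the maximum weight of an ideal, as a function of the weights, in the poset of the one- and two-element subsets of $\{1,\dots,k\}$.*

*Proof.* Let $d(v)$ be the total capacity of the edges at the node $v$. In both cases we obtain $d(\sigma)-\mu_k(u)$ by a linear substitution.

(a) Take a row with supply $2u_e$ for each edge $e$. Take a column with demand $d(i)$ for each inner node $i$, and a column $0$ with demand $d(\sigma)+d(\tau)$. The cells $(e,i)$ with $i\in e$ and the cells $(i\tau,0)$ cost $0$. The cells $(\sigma i,0)$ cost $1$, and all other cells cost $2$.

A plan that avoids the cells of cost $2$ divides the supply of each edge between its ends as $u_e+f_e$ and $u_e-f_e$. The demands say precisely that $f$ is a flow, and the cost is $d(\sigma)$ minus the value of $f$.

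No other plan is optimal. To see this, decompose its difference from the plan of the zero flow into conformal alternating cycles. One of these cycles lowers a cell of cost $2$, raises no such cell, and raises at most one cell of column $0$. So it lowers the total cost.

(b) Give $\{i,j\}$ the weight $2u_{ij}$ and $\{i\}$ the weight $u_{\sigma i}-u_{i\tau}-\sum_{j\ne i}u_{ij}$. Among the ideals whose singletons form a given set $S$, the best has weight $d(\sigma)$ minus the capacity of the cut with source side $\{\sigma\}\cup S$. ◇

## 6. Cut Polytopes

For a polytope $P\subseteq\mathbb R^d$, we consider $\varphi_P(\gamma)=\max_{v\in P}\gamma\cdot v$ on $\Gamma=\mathbb R^d$. Its pieces are the vertices of $P$.

Let $n\ge2$. We use coordinates $(y,Y)$, where $y\in\mathbb R^n$ and $Y$ is a symmetric $(n\times n)$-matrix with zero diagonal. For $s\in\{\pm1\}^n$, let $v_s$ be the point with $y=s$ and $Y_{ij}=s_is_j$. The convex hull $C_n$ of these points is affinely isomorphic with the cut polytope on $n+1$ nodes. It is contained in the polytope
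$$P_n=\{(y,Y)\mid1+\alpha y_i+\beta y_j+\alpha\beta Y_{ij}\ge0\ \text{ for }i\ne j\text{ and }\alpha,\beta\in\{\pm1\}\}.$$
This is the roof dual relaxation (Hammer *et al.* [1984], Padberg [1989]). It has only $O(n^2)$ facets, and the metric polytope lies between $C_n$ and $P_n$.

**Lemma 6.1.** *Identify $(y,Y)$ with the matrix obtained from $Y$ by adding the row $\sqrt n\,y^T$. Then every $M\in P_n-v_s$ satisfies $\|Ms\|^2\ge\frac n{10}\|M\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm.*

*Proof.* Let $M=(y,Y)-v_s$. Put $u_i=1-s_iy_i$ and $w_{ij}=1-s_is_jY_{ij}$ for $i\neq j$. The inequalities of $P_n$ give $|u_i-u_j|\le w_{ij}\le u_i+u_j$. Hence $u\ge0$ and
$$\|M\|_F^2=n\|u\|^2+\sum_{i\ne j}w_{ij}^2\le5n\|u\|^2 .$$
With $U=\sum_ju_j$ and $r_i=\sum_{j\ne i}w_{ij}$, we have $nu_i\le r_i+U$. Therefore
$$n^2\|u\|^2\le2\sum_ir_i^2+2nU^2=2\|Ms\|^2 .$$
The Lemma follows by combining the two estimates. ◇

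**Theorem 6.1.** *Let $P$ be a polytope with $C_n\subseteq P\subseteq P_n$. Then every greedy scheme for $\varphi_P$ has order $2^{\Omega(n)}$, and every greedy formulation of $\varphi_P$ has size $2^{\Omega(n)}$.*

*Proof.* All coordinates on $P_n$ lie in $[-1,1]$, so each $v_s$ is a vertex of $P$. We use the identification of Lemma 6.1 and the Frobenius inner product. Let $g$ be a standard Gaussian vector in this space.

At each inner node of a scheme of order $N$, some cone $R$ has $\Pr[g\in R]\ge1/N$. Let $\mathcal B$ be the set of those $s$ for which $R$ does not retain $v_s$, and assume $\mathcal B\neq\emptyset$. For $s\in\mathcal B$, we separate $R$ from the interior of the normal cone of $P$ at $v_s$. This yields a unit vector $M_s\in\operatorname{cone}(P-v_s)$ with
$$\langle\gamma,M_s\rangle\ge0\quad\text{for all }\gamma\in R.$$

The function $W(g)=\max_{s\in\mathcal B}\langle-g,M_s\rangle$ is $1$-Lipschitz and non-positive on $R$. The Gaussian concentration inequality $\Pr[W\le\mathbb EW-x]\le e^{-x^2/2}$ thus gives $\mathbb EW\le\sqrt{2\ln N}$.

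Choose a maximal family of the vectors $M_s$ with mutual distances at least $1/10$, and let $q$ be its size. Sudakov's inequality (Ledoux and Talagrand [1991, Theorem 3.18]) states that $\mathbb EW\ge c\sqrt{\ln q}$ with an absolute constant $c>0$. Hence $q\le N^C$ for an absolute constant $C$.

For each $s\in\mathcal B$, some member $M$ of this family lies within distance $1/10$ of $M_s$. By Lemma 6.1,
$$\|Ms\|\ge\big(10^{-1/2}-\tfrac1{10}\big)\sqrt n\ge\sqrt n/5 .$$
For a unit vector $a$ and uniform $s$, comparison of even moments with those of a Gaussian gives $\mathbb E\exp((a\cdot s)^2/4)\le\sqrt2$. Since $\|M\|_F=1$, the quantity $\|Ms\|^2$ is a convex combination of such squares. So $\mathbb E\exp(\|Ms\|^2/4)\le\sqrt2$, and each $M$ accounts for a fraction of at most $\sqrt2\,e^{-n/100}$ of the vectors $s$.

Lemma 3.1 now gives $\sqrt2\,N^{C+1}e^{-n/100}\ge1/2$, *i.e.*, $N=2^{\Omega(n)}$. The statement on formulations follows from Theorem 3.1. ◇

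Since $C_n$ has $2^n$ vertices, its smallest greedy formulation has size $2^{\Theta(n)}$.

Several questions remain. We have not tried to optimize the exponent $1/30$ in Theorem 5.1, and the trivial upper bound is $2^k$. For the assignment polytope, the analogue of Proposition 5.1 for the set of all vertices fails: comparing the two sides of a 4-cycle discards a polynomial fraction of the assignments, whatever the outcome. Finally, Theorem 3.1 rests on (S$_2$). We do not know whether maximum flows can be computed in polynomial dimension by a Monge algorithm that may suspend an element and resume it later, as Frank's algorithm does.
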